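\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Dom}{\mathbb{S}}
\newcommand{\Out}{\mathbb{E}}
\newcommand{\Str}{\mathcal{R}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\ch}{\triangledown}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\lexlt}{<_{\mathrm{lex}}}
\newcommand{\lexle}{\leq_{\mathrm{lex}}}
\newcommand{\step}[1]{\par\smallskip\noindent{[}\emph{#1}{]}\ }

\begin{document}
\title{A Short Proof of the Representation Theorem for Restricted Choices
with Minimum as Fallback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Restricted Choices}
\institute{}
\maketitle

\begin{abstract}
Assuming the Axiom of Choice, Sauerwald, Skiba, Ferm\'e and Meyer axiomatised
the restricted choice functions that are induced by a linear order on sets whose
least element serves as fallback. We give a short, self-contained proof of their
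theorem under the same assumption, for arbitrary and for union-closed domains.
The order is defined in one step: two outcomes are compared lexicographically by
the sets of outcomes they reach in the graph of revealed preference. The only
result quoted in the proof is the well-ordering theorem. For arbitrary domains,
the proof also shows that three of the seven postulates are redundant.
\end{abstract}

\section{Introduction}

A choice function selects a subset from each set \(S\) of alternatives in its
domain. In \emph{restricted} choice, the result must belong to a prescribed
family \(\Out\) of realizable sets. When no member of \(\Out\) fits inside
\(S\), the function returns a fallback value \(K\in\Out\).

\begin{example}\label{ex:cafe}
A caf\'e sells only four combinations:
\[
K=\{\texttt{coffee},\texttt{cake}\},\quad E_1=\{\texttt{tea}\},\quad
E_2=\{\texttt{coffee}\},\quad E_3=\{\texttt{tea},\texttt{toast}\}.
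\]
Guests name the items they would accept. A guest who names one of the four
combinations receives it. A guest who names \(\{\texttt{tea},\texttt{coffee}\}\)
receives \(E_2\). Nothing fits inside \(\{\texttt{toast}\}\), so this request is
answered with the house special \(K\).\hfill\(\blacksquare\)
\end{example}

Sauerwald, Skiba, Ferm\'e and Meyer~\cite{SSFM} characterised the functions that
pick the least realizable subset of \(S\) under a linear order on \(\Out\) whose
least element is the fallback. Their proof encodes the function as a relation on
its image and establishes seven properties of that relation. It then passes to a
total preorder by Suzumura's theorem~\cite{Suzumura}, from there to a linear
order on the image, and finally to a linear order on \(\Out\). Each passage has
to preserve minima. We know of no other published proof.

Classical work suggests a shorter route. One can regard the realizable subsets
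of \(S\) as an ordinary menu and follow Richter~\cite{Richter}: take the
transitive closure of revealed preference, extend it by Szpilrajn's
theorem~\cite{Szpilrajn}, and arrange separately that \(K\) comes first. This
leaves the construction of the order to the extension theorem, whose usual proof
needs a lemma on adjoining an incomparable pair and a maximality argument. We
keep Richter's first step and replace everything after it by one formula.

The ingredients are old. Our revealed preference relation is a variant of the
one in~\cite{SSFM}, which follows Sen~\cite{Sen}, and chains of revealed
preferences go back to Houthakker~\cite{Houthakker}. Comparing contour sets
lexicographically is a folklore way to linearise a partial order. In choice
theory, related constructions appear in Chipman's lexicographic
utilities~\cite{Chipman} and in the checklists of Mandler, Manzini and
Mariotti~\cite{MMM}. Orders on outcomes whose least element is a fallback also
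underlie Hansson's descriptor revision~\cite{Hansson} and Zhang's choice
revision~\cite{Zhang}. Our contributions are the following:
\begin{itemize}
\item {[One-Step Construction]} Under the Axiom of Choice, which is also assumed
in~\cite{SSFM}, a single lexicographic comparison yields the required order on
all of \(\Out\), with the fallback already in place. No extension theorem is
quoted, and outcomes that are never chosen need no separate treatment.
\item {[Fewer Postulates]} The construction uses only four of the seven
postulates given in~\cite{SSFM} for arbitrary domains, so the other three follow
from them.
\end{itemize}
Sections~\ref{sec:background} and~\ref{sec:choice} fix the notions we use.
Section~\ref{sec:axiomatics} states and proves the theorems.
Section~\ref{sec:application}, on which the proof does not depend, shows that
some choice principle is unavoidable. Section~\ref{sec:conclusion} concludes.

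\section{Background on Lexicographic Orders}\label{sec:background}

A \emph{linear order} is a reflexive, transitive and antisymmetric relation in
which any two elements are comparable. It is a \emph{well-order} if every
non-empty subset has a least element. The well-ordering theorem states that every
set can be well-ordered; it is equivalent to the Axiom of Choice~\cite{Jech}.
Moving one element of a well-order to the front gives a well-order again.

Let \(X\) be well-ordered. For distinct \(U,V\subseteq X\), write \(U\lexlt V\)
if the first element of \(X\) on which \(U\) and \(V\) differ belongs to \(U\).
Write \(U\lexle V\) if \(U\lexlt V\) or \(U=V\). We include the proof of the
following standard fact.

\begin{lemma}\label{lem:lex}
The relation \(\lexle\) is a linear order on the powerset \(\Pow(X)\), and
\(U\supseteq V\) implies \(U\lexle V\).
\end{lemma}
\begin{proof}
Everything except transitivity is immediate from the definition. Let
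\(U\lexlt V\lexlt W\), and let \(x\) be the first element on which the three sets
do not all agree. Then \(x\in W\) implies \(x\in V\), and \(x\in V\) implies
\(x\in U\). Hence \(x\in U\setminus W\), and so \(U\lexlt W\).\qed
\end{proof}

\section{Restricted Choice and Linear Choice Functions}\label{sec:choice}

The notions in this section are those of~\cite{SSFM}.

\begin{definition}
A \emph{restricted choice structure} is a triple
\(\Str=\langle A,\Dom,\Out\rangle\), where \(A\) is a set and
\(\emptyset\neq\Out\subseteq\Dom\subseteq\Pow(A)\). It is \emph{union-closed} if
\(\Dom\) is closed under binary unions.
\end{definition}

For \(S\in\Dom\), let \(\Out_S=\{E\in\Out\mid E\subseteq S\}\) be the family of
realizable subsets of \(S\).

\begin{definition}\label{def:linear}
Let \(K\in\Out\). A function \(\ch:\Dom\to\Out\) is a \emph{\(K\)-minimal linear
choice function for \(\Str\)} if there is a linear order \(\ll\) on \(\Out\) with
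least element \(K\) such that, for all \(S\in\Dom\),
\begin{equation}\tag{\(\star\)}\label{eq:star}
\ch(S)=\begin{cases}
\text{the \(\ll\)-least element of \(\Out_S\)} & \text{if }\Out_S\neq\emptyset,\\
K & \text{if }\Out_S=\emptyset.
\end{cases}
\end{equation}
\end{definition}

Condition~\eqref{eq:star} includes the requirement that these least elements
exist. Since minimal and least elements coincide in a linear order, this
requirement is exactly what~\cite{SSFM} calls \emph{\(\Str\)-smoothness}.

\section{Axiomatics of Linear Choice via Reachability}\label{sec:axiomatics}

Fix a restricted choice structure \(\Str=\langle A,\Dom,\Out\rangle\), a set
\(K\in\Out\) and a function \(\ch:\Dom\to\Out\). The postulates of~\cite{SSFM}
are as follows, with all \(S\)-variables ranging over \(\Dom\).
\begin{center}
\begin{tabular}{@{}p{1.3cm}p{10.5cm}@{}}
(SS0) & \(\Out_S\neq\emptyset\) implies \(\ch(S)\subseteq S\).\\[0.3em]
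(SS1) & \(\ch(S)\not\subseteq S\) implies \(\ch(S)=K\).\\[0.3em]
(SS2) & \(K\subseteq S\) implies \(\ch(S)=K\).\\[0.3em]
(SS3) & \(\ch(S_1)\subseteq S_2\) and \(\ch(S_2)\subseteq S_1\) imply
        \(\ch(S_1)=\ch(S_2)\).\\[0.3em]
(SS4) & \(\ch(S_1)\subseteq S_1\subseteq S_2\) implies
        \(\ch(S_2)\subseteq S_2\).\\[0.3em]
(SS5E) & Suppose \(S_i\cup S_{i+1}\subseteq S_{i,i+1}\) and
        \(\ch(S_{i,i+1})=S_i\) for \(0\leq i\leq n\).\newline
        Then \(S_n\cup S_0\subseteq S_{n,0}\) and \(S_n\neq S_0\) imply
        \(\ch(S_{n,0})\neq S_n\).\\[0.3em]
(SS6E) & Suppose \(S_1\cup S_2\in\Dom\) and \(S_1\cup S_3\in\Dom\).\newline
        Then \(\ch(S_1\cup S_2)=S_3\) implies \(\ch(S_1\cup S_3)=S_3\).
\end{tabular}
\end{center}
For union-closed structures, the last two are replaced by:
\begin{center}
\begin{tabular}{@{}p{1.3cm}p{10.5cm}@{}}
(SS5) & Suppose \(\ch(S_i\cup S_{i+1})=S_i\) for \(0\leq i\leq n\).\newline
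        Then \(S_n\neq S_0\) implies \(\ch(S_0\cup S_n)\neq S_n\).\\[0.3em]
(SS6) & \(\ch(S_1\cup S_2)=S_3\) implies \(\ch(S_1\cup S_3)=S_3\).
\end{tabular}
\end{center}
In (SS5) and (SS5E), the premise for \(i=n\) has no effect: whenever the
conclusion fails, that premise is met by \(S_{n+1}=S_0\) and
\(S_{n,n+1}=S_{n,0}\).

The next two statements are Theorems~5.1 and~5.2 of~\cite{SSFM}, with item~(c)
added to the second.

\begin{theorem}\label{thm:union}
Assume the Axiom of Choice, and let \(\Str\) be union-closed. Then \(\ch\) is a
\(K\)-minimal linear choice function for \(\Str\) exactly when it satisfies
\textup{(SS0)--(SS6)}.
\end{theorem}

\begin{theorem}[Representation Theorem]\label{thm:main}
Assume the Axiom of Choice. For an arbitrary restricted choice structure
\(\Str\), the following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] \(\ch\) is a \(K\)-minimal linear choice function for \(\Str\).
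\item[\textup{(b)}] \(\ch\) satisfies \textup{(SS0)--(SS4)}, \textup{(SS5E)} and
\textup{(SS6E)}.
\item[\textup{(c)}] \(\ch\) satisfies \textup{(SS0)}, \textup{(SS1)},
\textup{(SS2)} and \textup{(SS5E)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Define a directed graph on \(\Out\) by
\[
E\to F\quad\text{iff}\quad
E\cup F\subseteq S\text{ and }\ch(S)=E\text{ for some }S\in\Dom .
\]
Then (SS5E) says that \(S_0\to\dots\to S_n\to S_0\) forces \(S_n=S_0\). Any edge
of a closed walk can be taken as its last edge, so (SS5E) holds exactly when
\emph{every closed walk is constant}.

\step{(a) \(\Rightarrow\) (b).}
Let \(\ll\) be as in Definition~\ref{def:linear}. Both (SS0) and (SS1) can be
read off~\eqref{eq:star}, and (SS2) holds because \(K\) is least. The premises of
(SS3) give \(\ch(S_2)\ll\ch(S_1)\ll\ch(S_2)\), hence equality. The premise of
(SS4) gives \(\Out_{S_2}\neq\emptyset\), so (SS0) applies. Since \(E\to F\)
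implies \(E\ll F\), closed walks are constant, which is (SS5E). In (SS6E), the
case \(S_3=K\) follows from (SS2). Otherwise \(S_3\) is least in
\(\Out_{S_1\cup S_2}\). Then
\(S_3\in\Out_{S_1\cup S_3}\subseteq\Out_{S_1\cup S_2}\), so \(S_3\) is least in
\(\Out_{S_1\cup S_3}\) too.

\step{(b) \(\Rightarrow\) (c).} This is trivial.

\step{(c) \(\Rightarrow\) (a).}
Let \(\Reach(E)\subseteq\Out\) consist of \(E\) and all vertices reachable from
\(E\) by a finite directed walk. Well-order \(\Out\) with \(K\) first, and define
\begin{equation}\label{eq:order}
E\ll F\quad\text{iff}\quad\Reach(E)\lexle\Reach(F).
\end{equation}
\begin{itemize}
\item \emph{The order is linear.} By Lemma~\ref{lem:lex}, it suffices that
\(\Reach\) is injective. If \(\Reach(E)=\Reach(F)\), then \(E\) and \(F\) reach
each other, so \(E=F\) by (SS5E).

\item \emph{\(K\) is least.} By (SS2), \(E\to K\) implies \(E=K\). Hence \(K\)
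belongs to \(\Reach(K)\) and to no other \(\Reach(E)\). As \(K\) comes first in
the well-order, \(K\ll E\) for all \(E\in\Out\).

\item \emph{Condition~\eqref{eq:star} holds.} If \(\Out_S\neq\emptyset\), then
\(\ch(S)\in\Out_S\) by (SS0). For each \(F\in\Out_S\) we thus have
\(\ch(S)\to F\), so \(\Reach(\ch(S))\supseteq\Reach(F)\), and so \(\ch(S)\ll F\).
If \(\Out_S=\emptyset\), then \(\ch(S)\not\subseteq S\), and \(\ch(S)=K\) by
(SS1).\qed
\end{itemize}
\end{proof}

The union-closed case follows by the reduction used in~\cite{SSFM}, which we
prove again in terms of the graph.

\begin{proof}[of Theorem~\ref{thm:union}]
On a union-closed structure, (SS6) is the same as (SS6E), and (SS5) is a special
case of (SS5E). By Theorem~\ref{thm:main}, it remains to derive (SS5E) from (SS5)
and (SS6). If \(S\) witnesses \(E\to F\), then \(\ch(F\cup S)=\ch(S)=E\), so
\(\ch(F\cup E)=E\) by (SS6). Thus a closed walk \(S_0\to\dots\to S_n\to S_0\)
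with \(S_n\neq S_0\) would violate (SS5).\qed
\end{proof}

\begin{example}[Continued from Example~\ref{ex:cafe}]
The edges between distinct vertices are \(K\to E_2\), \(E_2\to E_1\) and
\(E_3\to E_1\). Hence
\begin{align*}
\Reach(K)&=\{K,E_1,E_2\}, & \Reach(E_2)&=\{E_1,E_2\},\\
\Reach(E_3)&=\{E_1,E_3\}, & \Reach(E_1)&=\{E_1\}.
\end{align*}
With the well-order \(K,E_1,E_2,E_3\), formula~\eqref{eq:order} gives
\(K\ll E_2\ll E_3\ll E_1\). In particular, \(K\) precedes \(E_3\) although
neither reaches the other.\hfill\(\blacksquare\)
\end{example}

\section{Application to Choice Principles}\label{sec:application}

The proofs above use the Axiom of Choice only to well-order \(\Out\). This gives
the following statement in Zermelo--Fraenkel set theory (ZF).

\begin{corollary}
In ZF, the equivalences of Theorems~\ref{thm:union} and~\ref{thm:main} hold
whenever \(\Out\) can be well-ordered, and in particular whenever \(\Out\) is
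countable.
\end{corollary}

Without a restriction on \(\Out\), each of the two theorems contains Szpilrajn's
theorem.

\begin{proposition}
In ZF, suppose that the equivalence in Theorem~\ref{thm:union} holds for all
union-closed structures, or that \textup{(b)} implies \textup{(a)} in
Theorem~\ref{thm:main} for all structures. Then every partial order has a linear
extension.
\end{proposition}
\begin{proof}
Adjoin a new least element \(k\) to the partial order and call the result \(A\).
Let \(\Dom=\Out\) consist of the non-empty finite subsets of \(A\), let
\(K=\{k\}\), and let \(\ch(S)\) be the set of minimal elements of \(S\). This
structure is union-closed, and (SS0), (SS1), (SS2) and (SS4) are immediate.

If \(E\to F\), then the upward closure of \(E\) contains that of \(F\). The sets
on a closed walk are therefore antichains with the same upward closure, so they
are equal. This proves (SS5E) and (SS5). It also proves (SS3), whose premises
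give \(\ch(S_1)\to\ch(S_2)\to\ch(S_1)\). Applying (SS3) to \(S_1\cup S_2\) and
\(S_1\cup S_3\) yields (SS6) and (SS6E).

Either hypothesis now provides a linear order \(\ll\)
satisfying~\eqref{eq:star}. For \(p<q\) we have \(\ch(\{p,q\})=\{p\}\), and hence
\(\{p\}\ll\{q\}\). Restricting \(\ll\) to singletons gives the linear
extension.\qed
\end{proof}

If ZF is consistent, it does not even prove that every set can be linearly
ordered~\cite{Jech}. In that case, neither theorem can be proved in full
generality in ZF alone.

\section{Conclusion}\label{sec:conclusion}

Under the Axiom of Choice, both representation theorems of~\cite{SSFM} follow
from ordering reachability sets lexicographically. Each of the four postulates in
Theorem~\ref{thm:main}(c) is used once in the construction: (SS5E) makes the
order antisymmetric, (SS2) makes \(K\) least, (SS0) makes the chosen set least
among the available ones, and (SS1) supplies the fallback.

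\end{document}
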